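\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Prefs}{\mathcal P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\rk}{\operatorname{rk}}

\title{Non-obvious Manipulability with Unknown Groups\\ in Large Random Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Shapley--Scarf housing markets, individual rationality (IR), Pareto efficiency (PE), and strategy-proofness single out top trading cycles (TTC), whereas non-obvious manipulability (NOM) excludes no IR and PE mechanism. We ask what lies between these two results. A mechanism is $k$-NOM if no agent has an obvious manipulation when she knows the reports of up to $k-1$ others, whoever they are. This is the NOM with groups of \citet{demoor2026}, required for all groups of size at most $k$. We first show that every IR, PE, and $k$-NOM mechanism carries out the trades that TTC finds after consulting $k$ agents. With $n\ge3$ agents, TTC is the only such mechanism exactly when $k\ge n-1$. Our main result is a converse for large random markets, with independent logit preferences whose weights have bounded ratios, and with $k\le\alpha n$ for a fixed $\alpha<1$. Given any mechanism that carries out those trades, some IR, PE, and $k$-NOM mechanism makes all but $o(n)$ agents at least as well off, with high probability. For uniform preferences and $k/n\to\alpha$, the least attainable expected average rank is asymptotically between $\ln\frac1{1-\alpha}+1$ and $\ln\frac1{1-\alpha}+2$, while that of TTC grows like $\ln n$.
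\end{abstract}

\newpage
\section{Introduction}
\label{sec:introduction}

In the housing market of \citet{shapley1974}, each of $n$ agents owns a house, and houses are exchanged without money. \citet{ma1994} proves that a designer who wants individual rationality (IR), Pareto efficiency (PE), and strategy-proofness must use top trading cycles (TTC). Weakening or replacing the first two axioms has repeatedly led back to TTC \citep{ekici2024,ekiciyenmez2026}. This uniqueness is costly. With uniformly random preferences, the expected average rank of the houses assigned by TTC grows like $\ln n$ \citep{frieze1995,knuth1996}, while that of the best allocation is asymptotically at most~$2$ \citep{parviainen2004}. \citet{ortega2023} interpret this gap as a cost of strategy-proofness.

One response is to require only non-obvious manipulability (NOM), under which no misreport improves an agent's best or worst case \citep{troyanmorrill2020}. Without endowments, rank-minimizing mechanisms with full support pass this test \citep{troyan2024}. In housing markets, however, \citet{demoor2026} and \citet{doi2026} show that every IR and PE mechanism passes it. \citet{doi2026} strengthen NOM to cover joint misreports and obtain TTC again. \citet{demoor2026} keep deviations individual and introduce \emph{NOM with groups}, in which an agent computes her best and worst cases knowing the reports of her own group. For a given partition into groups, they determine these two extremes under PE and a group participation constraint. This leaves open what local knowledge implies for the allocations that are actually selected, and what it costs in welfare.

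We answer these questions for a designer who does not know the groups. A mechanism is \emph{$k$-NOM} if it satisfies NOM with groups for every partition into groups of size at most $k$. Thus $k=1$ gives NOM and $k=n$ gives strategy-proofness. The idea of grading incentives by the number of known reports is due to \citet{hartman2025}, who apply it to safe manipulations rather than obvious ones.

Our first result identifies trades that cannot be avoided. Run TTC by following the agents' pointers one at a time, and stop when $k$ agents have been consulted and another is needed. Every IR, PE, and $k$-NOM mechanism carries out the trades found so far (Theorem~\ref{thm:forced}). This leads to the exact range of Ma's theorem. For $n\ge3$, TTC remains unique when each agent is ignorant of one report, and not when she is ignorant of two (Theorem~\ref{thm:threshold}).

Our main result is that, in large random markets, these trades are asymptotically the only constraint on welfare (Theorem~\ref{thm:main}). Suppose that $k\le\alpha n$ for a fixed $\alpha<1$, and that preferences are drawn independently from logit distributions whose weights have bounded ratios. Take any mechanism that carries out the forced trades, however manipulable it may be. Then there is a mechanism that is IR, PE, and $k$-NOM on the full preference domain and that, with high probability, makes all but $o(n)$ agents at least as well off. It also gives every agent one of her $(\ln n)^2$ best houses. The difficulty is that an agent may know any of exponentially many groups, including groups tailored to the realized preferences. We show that, for almost every agent outside the forced trades, each such group omits a few agents who could take all her best houses away under TTC.

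The result lets us compute the cost of knowledge (Theorem~\ref{thm:rank}). With uniform preferences and $k/n\to\alpha<1$, the least expected average rank of an IR, PE, and $k$-NOM mechanism is asymptotically between
\[
\ln\frac1{1-\alpha}+1\qquad\text{and}\qquad\ln\frac1{1-\alpha}+2 .
\]
For example, if each agent may know any $99\%$ of the reports, an expected average rank below $7$ is attainable in all sufficiently large markets. The cost becomes unbounded only when agents may know all but a vanishing share of the market.

Section~\ref{sec:model} presents the model. Section~\ref{sec:unknown} studies $k$-NOM in finite markets, Section~\ref{sec:large} proves the large-market results, and Section~\ref{sec:conclusions} concludes.

\section{Model}
\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents and $H=\{e_1,\dots,e_n\}$ the set of houses, where agent $i$ owns $e_i$. For $S\subseteq N$, write $e(S)=\{e_i\mid i\in S\}$. Each agent has a preference $\succ_i$ in the set $\Prefs$ of strict orders on $H$, with weak part $\succeq_i$. The rank of house $h$ is $\rk_i(h)=|\{h'\mid h'\succeq_i h\}|$. An allocation is a bijection from $N$ to $H$. A mechanism $f$ selects an allocation $f(\succ)$ at every profile $\succ\,\in\Prefs^N$.

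For a group $g\subseteq N$ and $i\in g$, we call the agents in $N\setminus g$ \emph{outsiders} and let
\[
O^f_i(\succ_g)=\{f_i(\succ_g,\succ_{-g})\mid\ \succ_{-g}\,\in\Prefs^{N\setminus g}\}.
\]
The best and worst elements of this set according to $\succ'_i$ are denoted by $b^f_i(\succ'_i;\succ_g)$ and $w^f_i(\succ'_i;\succ_g)$.

\subsection{Basic Axioms}

\begin{definition}[IR, PE, and strategy-proofness]
An allocation $x$ is IR if $x_i\succeq_i e_i$ for all $i$. It is PE if no other allocation $y$ has $y_i\succeq_i x_i$ for all $i$. A mechanism is IR or PE if it always selects such an allocation. It is strategy-proof if $f_i(\succ)\succeq_i f_i(\succ'_i,\succ_{-i})$ for all $\succ$, $i$, and $\succ'_i$.
\end{definition}

\begin{definition}[NOM for a group]
\label{def:nom}
A mechanism $f$ is NOM for $g$ if, for all $i\in g$, $\succ_g$, and $\succ'_i$,
\[
b^f_i(\succ_i;\succ_g)\succeq_i b^f_i(\succ_i;(\succ'_i,\succ_{g-i}))
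\quad\text{and}\quad
w^f_i(\succ_i;\succ_g)\succeq_i w^f_i(\succ_i;(\succ'_i,\succ_{g-i})).
\]
\end{definition}

NOM with groups \citep{demoor2026} imposes this condition on each group of a given partition.

\subsection{Top Trading Cycles}

In TTC, each remaining agent points to her favorite remaining house, and each house points to its owner. The agents on a cycle receive the houses they point to and are removed with them. The outcome $T(\succ)$ does not depend on the order in which cycles are removed, and $T$ is IR, PE, and strategy-proof \citep{shapley1974,roth1977,roth1982}. We write $T_i$ for $T_i(\succ)$ when the profile is clear.

A set $A\subseteq N$ is \emph{closed} at $\succ$ if it is the union of the first cycles $C_1,\dots,C_s$ of some execution of TTC. This property, and the houses that $T$ assigns to $A$, depend only on $\succ_A$. We use two facts, both of which follow by induction along the cycles.
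\begin{enumerate}[label=(T\arabic*)]
\item If some agents switch to reports that rank their TTC houses first, the TTC allocation does not change.
\item If $A$ is closed and an allocation $x$ has $x_i\succeq_i T_i$ for all $i\in A$, then $x_i=T_i$ for all $i\in A$.
\end{enumerate}

\begin{definition}[Path run]
The path run executes TTC while keeping a path of remaining agents, each pointing to the house of the next. It repeats the following steps.
\begin{enumerate}
\item If the path is empty, start it with the remaining agent of lowest index.
\item The last agent on the path points to her favorite remaining house. If its owner is on the path, remove the resulting cycle. Otherwise, append the owner to the path.
\end{enumerate}
An agent is consulted when she joins the path. Let $D_k(\succ)$ be the set of agents removed before a $(k+1)$st agent is consulted.
\end{definition}

The set $D_k$ is closed and has at most $k$ members.

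\section{Non-obvious Manipulability with Unknown Groups}
\label{sec:unknown}

\begin{definition}[$k$-NOM]
For $1\le k\le n$, a mechanism is $k$-NOM if it is NOM for every group $g$ with $|g|\le k$.
\end{definition}

In words, no set of at most $k-1$ other reports reveals an obvious manipulation. The condition becomes stronger as $k$ grows, and every strategy-proof mechanism satisfies it. Our first theorem adapts the truncation arguments of \citet{ma1994} and \citet{sonmez1999} to closed sets.

\begin{theorem}
\label{thm:forced}
If $f$ is IR, PE, and $k$-NOM, then at every profile $f$ agrees with $T$ on every closed set of at most $k$ agents. In particular, it agrees with $T$ on $D_k$.
\end{theorem}

\begin{proof}
Let $A=C_1\cup\dots\cup C_s$ be closed at $\succ$, with $|A|\le k$, and let $x=T(\succ)$. By induction on $s$, $f$ executes $C_1,\dots,C_{s-1}$ whenever their members report as in $\succ$. At such profiles, no $i\in C_s$ can receive a house that $\succ_i$ ranks above $x_i$. If $|C_s|=1$, IR completes the proof.

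Otherwise, give each $i\in C_s$ a \emph{short} report that ranks $x_i$ first and $e_i$ second. For $S\subseteq C_s$, consider the profiles at which $C_s\setminus S$ uses short reports, the rest of $A$ reports as in $\succ$, and the other reports are arbitrary. We show by induction on $|S|$ that $f$ executes $C_s$ at all of them.

By IR, an agent $j$ with a short report receives $x_j$ whenever her predecessor on the cycle receives $e_j$. If $S=\emptyset$, it follows that either $C_s$ is executed or all its members keep their houses. PE excludes the second case.

If $S\ne\emptyset$, each $i\in S$ would obtain $x_i$ by switching to her short report, whatever the agents outside $A$ report. The worst-case condition for the group $A$ therefore gives her a house at least as good as $x_i$, and hence $x_i$ itself. Going around the cycle, each $j\in C_s\setminus S$ then receives $x_j$. The case $S=C_s$ proves the theorem.
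\end{proof}

\begin{remark}
\citet{demoor2026} also require group rationality: each agent does at least as well as under TTC within her own group of a given partition. This is incompatible with PE and $2$-NOM as soon as two agents, say $1$ and $2$, share a group that excludes some agent $3$. Let agent $1$ rank $e_3$ first and $e_2$ second, let agents $2$ and $3$ rank $e_1$ first, and let all others rank their own houses first. Group rationality gives $e_1$ to agent $2$, while Theorem~\ref{thm:forced} gives it to agent $3$. We therefore use IR as the participation condition.
\end{remark}

We next give a way to construct $k$-NOM mechanisms.

\begin{definition}[Guarantees]
The guarantee $\gamma_i(\succ)$ of agent $i$ is her favorite among the houses $w^T_i(\succ_i;\succ_g)$ with $i\in g$ and $|g|\le k$. A house $h$ is safe for $i$ if $h\succeq_i\gamma_i(\succ)$. An allocation is safe if every agent receives a safe house.
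\end{definition}

The guarantee is the most that $i$ can be sure of under TTC after learning $k-1$ reports. Since $T_i\succeq_i\gamma_i\succeq_i e_i$, the TTC allocation is safe and every safe allocation is IR.

Call a profile \emph{reserved} if at least $n-k$ agents rank their own houses first or second. The next lemma develops the observation of \citet{demoor2026} that a mechanism can be altered as long as its best and worst cases are preserved.

\begin{lemma}
\label{lem:construct}
If $f$ selects a safe allocation at every profile and equals $T$ at every reserved profile, then $f$ is IR and $k$-NOM.
\end{lemma}

\begin{proof}
IR is immediate. Fix $i\in g$ with $|g|\le k$. At any profile, let each outsider $j$ switch to a report that ranks $T_j$ first and, if $T_j\neq e_j$, ranks $e_j$ second. The new profile is reserved, and by (T1) it has the same TTC allocation. Hence
\begin{equation}
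\label{eq:inclusion}
O^T_i(\succ_g)\subseteq O^f_i(\succ_g)\quad\text{for every }\succ_g.
\end{equation}
Now fix $\succ_g$ and let $\succ'_g\,=(\succ'_i,\succ_{g-i})$. For the worst case, safety, strategy-proofness of $T$, and \eqref{eq:inclusion} give, in that order,
\[
w^f_i(\succ_i;\succ_g)\succeq_i w^T_i(\succ_i;\succ_g)\succeq_i w^T_i(\succ_i;\succ'_g)\succeq_i w^f_i(\succ_i;\succ'_g).
\]

For the best case, let $h=f_i(\succ'_g,\succ_{-g})$. At this profile, remove TTC cycles contained in $g\setminus\{i\}$ for as long as possible, and let $A$ be the closed set removed. Using $A$ as the group, we see that $\gamma_j=T_j$ for all $j\in A$. By safety and (T2), $h\notin e(A)$.

Follow the pointers from $h$. Since no cycle remains within $g\setminus\{i\}$, we reach either $i$ or an outsider. In the second case, let the first outsider reached rank $e_i$ first. In both cases, TTC gives $h$ to $i$ if she ranks it first. By strategy-proofness, it gives her a house at least as good if she reports $\succ_i$. Thus $b^f_i(\succ_i;\succ_g)\succeq_i b^T_i(\succ_i;\succ_g)\succeq_i h$, again using \eqref{eq:inclusion}.
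\end{proof}

\begin{example}
\label{ex:two}
Let $n\ge3$ and $k=n-2$. Suppose that the first choices of agents $1,\dots,n-1$ form the cycle $1\to2\to\dots\to n-1\to1$, and that each of them ranks $e_n$ second. Agent $n$ ranks $e_2$ first and $e_1$ second. This profile is not reserved.

Give $e_n$ to agent $1$ and give every other agent her first choice. This allocation is PE and differs from the TTC allocation. It is also safe. A group of at most $n-2$ agents containing agent $1$ omits some $j\in\{2,\dots,n-1\}$. If $j$ ranks $e_2$ first, TTC gives $e_2$ to $j$. Hence $e_n\succeq_1\gamma_1$.
\end{example}

\begin{theorem}
\label{thm:threshold}
Let $n\ge3$. TTC is the unique IR, PE, and $k$-NOM mechanism if and only if $k\ge n-1$.
\end{theorem}

\begin{proof}
Suppose $k\ge n-1$. All TTC cycles except the last form a closed set of at most $n-1$ agents, so Theorem~\ref{thm:forced} forces them. The last cycle gives each of its members her favorite remaining house, so PE forces it too.

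If $k\le n-2$, change $T$ at the single profile of Example~\ref{ex:two}. By Lemma~\ref{lem:construct}, the resulting mechanism is IR, PE, and $(n-2)$-NOM, and hence $k$-NOM.
\end{proof}

\section{Attainable Outcomes in Large Markets}
\label{sec:large}

We now show that, in large random markets, Theorem~\ref{thm:forced} describes essentially the whole welfare cost of $k$-NOM. We generate preferences by repeated sampling, as in \citet{immorlica2005}.

\begin{definition}[$\lambda$-random market]
Let $\lambda\ge1$. Each agent $i$ has a distribution $\pi_i$ on $H$ with $1/(\lambda n)\le\pi_i(h)\le\lambda/n$ for all $h$. She makes an infinite sequence of draws from $\pi_i$ and ranks the houses in order of first appearance. All draws are independent.
\end{definition}

These are logit preferences with weights $\pi_i$. The weights can favor popular houses and can differ across agents. The case $\lambda=1$ gives uniform preferences.

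Throughout this section, $\alpha<1$ and $\lambda$ are fixed, $1\le k\le\alpha n$, and $n$ is large. Implicit constants depend only on $\alpha$ and $\lambda$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-c})$ for some $c>0$. We set
\begin{gather*}
\beta=\frac{1-\alpha}{3},\qquad \theta=\frac{\beta}{4\lambda},\qquad \ell=\ln n,\qquad \Delta=\lceil n/\ell^2\rceil,\\
K=2\lceil\ell^{1.1}\rceil,\qquad r=\lceil\ell^{1.3}\rceil,\qquad R=\lceil\ell^{1.6}\rceil.
\end{gather*}

The argument has three parts. We first describe the path run. We then show that almost every agent outside $D_k$ has such a low guarantee that her first $R$ draws are all safe. Finally, we use these safe draws to approximate an arbitrary target allocation.

\subsection{The Path Run}

During the path run, an agent who must point \emph{reads} her next unread draws until she finds a remaining house. Given everything read so far, the unread draws are independent and have their original distributions.

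Stop the run when it is about to consult agent number $k+\Delta+1$. Let $V$ be the set of consulted agents and $D\subseteq V$ the set of removed agents. Then $D_k\subseteq D$ and $|V|=k+\Delta\le(1-2\beta)n$.

\begin{lemma}
\label{lem:run}
The following event $\Ev$ holds w.h.p.
\begin{enumerate}[label=(\alph*)]
\item The path never has more than $n^{0.6}$ agents, and at most $n^{0.65}$ cycles are removed.
\item Every agent reads at most $K/2$ draws, and her first $K$ draws include at least $\theta K$ distinct houses outside $e(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each draw names the house of an unconsulted agent with conditional probability at least $2\beta/\lambda$. There are at most $n$ such draws, so w.h.p.\ the run reads at most $\lambda n/\beta$ draws.

For (a), let $m=\lfloor n^{0.6}/2\rfloor$. Suppose that the path grows beyond $2m$ agents, and consider the last earlier time at which it had $m$ agents. The next $m$ draws all missed the houses of those agents. For a given starting time, this has probability at most $\exp(-m^2/(\lambda n))=\exp(-\Omega(n^{0.2}))$, and there are $O(n)$ starting times. While the path has at most $n^{0.6}$ agents, a draw closes a cycle with probability at most $\lambda n^{-0.4}$. A Chernoff bound then gives the bound on the number of cycles.

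For (b), suppose that agent $a$ draws the house of an unconsulted agent $j$. She reads again only if $e_j$ is drawn again before $e_a$ is drawn. This has conditional probability at most $\lambda^2/(1+\lambda^2)$. So each draw that $a$ reads is her last with probability $\Omega(1)$, and she reads more than $K/2$ draws with probability $e^{-\Omega(K)}$.

Otherwise, her draws $K/2+1,\dots,K$ are unread when the run stops. Each is a new house outside $e(V)$ with conditional probability at least $\beta/\lambda=4\theta$. Fewer than $\theta K$ of them are such houses with probability $e^{-\Omega(K)}$. A union bound over agents completes the proof.
\end{proof}

The event $\Ev$ is determined by the first $K$ draws of all agents. On $\Ev$, so is the stopped run, and
\begin{equation}
\label{eq:sizes}
|D_k|\ge k-n^{0.6},\qquad |D|\ge k+\Delta-n^{0.6}.
\end{equation}

\subsection{Most Guarantees Are Low}

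By \eqref{eq:sizes}, every group of at most $k$ agents has many outsiders in $D$. We look for $R$ of them that are well spaced along a single TTC cycle. If these agents leave the cycle, each has a long chain of agents pointing toward her. The pointers from a given house are then much more likely to run into such a chain than to reach a given agent $i$. This lets the outsiders take the best houses of $i$ one by one.

Put
\[
M=R^4,\qquad L=2RM,\qquad q=\lceil\ell^{0.7}\rceil,\qquad J=\lfloor0.15\,\ell/\ln L\rfloor,
\]
so that $n^{0.1}\le L^J\le n^{0.15}$.

\begin{definition}[Windows, plans, and teams]
List each cycle of the stopped run in the order in which its members were consulted. Cut the list into intervals of length $L^{2J}$, discarding the remainder. Divide each interval into $L$ equal subintervals, and continue in this way until the length is $L^J$.
\begin{enumerate}
\item A window is one of these intervals of length $L^s$, where $J<s\le2J$. Its $L$ subintervals, numbered $1,\dots,L$, are its blocks.
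\item A plan in a window is a set of blocks numbered $d+jM$ for $j\in I$, where $1\le d\le M$, $I\subseteq\{1,\dots,R+q\}$, and $|I|=R$.
\item A team for a plan consists of one agent from each of its $R$ blocks.
\end{enumerate}
\end{definition}

Each block of a plan is immediately preceded, within its window, by $M-1$ blocks outside the plan. A window has at most $M(2R)^q=n^{o(1)}$ plans. Each agent lies in at most $J$ windows, and on $\Ev$ at most $n^{0.65}L^{2J}\le n^{0.95}$ agents of $D$ lie in none.

\begin{lemma}
\label{lem:plans}
If $|U|\ge\Delta/4$ and every agent of $U$ lies in a window, then $U$ contains a team for some plan.
\end{lemma}

\begin{proof}
Suppose that in some window at most $qM$ blocks miss $U$. Then, for some $d$, at most $q$ of the blocks numbered $d+jM$ miss $U$. So $U$ meets every block of some plan.

If there is no such window, $U$ meets at most a fraction $1-qM/L=1-q/(2R)$ of the blocks of every window. Applying this at each of the $J$ lengths gives
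\[
|U|\le n\Bigl(1-\frac q{2R}\Bigr)^J\le n\exp\bigl(-\Omega(\ell^{0.1}/\ln\ell)\bigr)<\Delta/4,
\]
a contradiction.
\end{proof}

\begin{definition}[Test]
Take a team in a window of a cycle $C$, and let $\sigma$ be the length of the blocks. Return to the moment at which $C$ has been closed but not yet removed, and take an agent $i$ who has not been consulted by then. The team members withdraw their pointers and wait. All other pointers are kept.

The test of the team against $i$ has stages $p=1,\dots,R$. In stage $p$, agent $i$ reads her $p$th draw $h$. As long as $h$ remains in the market, we follow the pointers from $h$ according to these rules.
\begin{enumerate}
\item If we reach a non-waiting agent who points to no remaining house, she reads further draws until she finds one and points to it.
\item If we meet a cycle, we remove it.
\item If we reach a waiting agent, she points to $h$ and we remove the resulting cycle.
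\end{enumerate}
The test stops and fails as soon as one of the following occurs.
\begin{enumerate}[label=(F\arabic*)]
\item A draw equals $e_i$.
\item A stage needs more than $Z=\lfloor n/(3\lambda R^2\sigma)\rfloor$ draws, counting that of $i$.
\item An agent other than $i$ needs a draw beyond her $K$th.
\end{enumerate}
\end{definition}

Nobody points to $e_i$ at the start, so $i$ is never reached before the test fails. Each stage removes at most one waiting agent, so at least one is present at the start of every stage.

There are too many teams for a direct union bound. The next lemma avoids this by showing that almost all teams behave exactly like a neighboring team.

\begin{lemma}
\label{lem:test}
Condition on the run up to the closing of $C$. Fix an unconsulted agent $i$ and a plan in a window of $C$. The conditional probability that $\Ev$ holds and some team for this plan fails its test against $i$ is at most $n^{-0.1}$.
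\end{lemma}

\begin{proof}
First fix a team. Its test reads at most $RZ$ draws, and each equals a given house with conditional probability at most $\lambda/n$. Hence, for any $m$ distinct houses,
\begin{equation}
\label{eq:hits}
\Pr(\text{all $m$ houses are drawn in the test})\le(\lambda RZ/n)^m\le(3R\sigma)^{-m}.
\end{equation}

Consider (F2). At the start of a stage, choose a waiting agent. The $(M-1)\sigma$ agents in the blocks preceding her block still point along $C$ toward her, since they can leave only in a cycle that contains her. Once one of their houses is drawn, the stage ends without further draws. Thus (F2) has probability at most
\[
R\exp\bigl(-(Z-1)(M-1)\sigma/(\lambda n)\bigr)=\exp(-\Omega(R^2)).
\]

Consider (F3) for an agent $a\ne i$, and condition also on all draws of $a$. Let $Y$ be the set of houses among her first $K$ draws whose owners are unconsulted when the test starts. On $\Ev$, we have $|Y|\ge\theta K$. If $a$ needs a further draw, every house in $Y$ has been assigned to someone else during the test. Each was therefore drawn in the test by its recipient or, if the recipient was waiting, by $i$. The argument for \eqref{eq:hits} applies to the draws of agents other than $a$, and it bounds the probability by $(3R\sigma)^{-\theta K}\le n^{-0.1\theta K}$. Summing over $a$, we obtain for each fixed team
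\begin{equation}
\label{eq:rare}
\Pr(\Ev\text{ holds and the test fails by (F2) or (F3)})\le\exp(-\Omega(\ell^{2.1})).
\end{equation}

Now suppose that some team fails. Choose a failing team that minimizes the sum of its members' positions in the window. Call a member \emph{shifted} if she is not the first agent of her block. We claim that the house of every shifted member is drawn in this team's test.

Suppose that $t$ is shifted and $e_t$ is not drawn. Let $t^-$ be her predecessor in the block. Initially $t^-$ is the only agent pointing to $e_t$, so the test can reach $t$ only through $t^-$. If it reaches $t^-$, it moves to $t$ without a draw and ends the stage by removing both. Now replace $t$ by $t^-$ in the team. That stage, if it occurs, ends at $t^-$ and removes the same agents except $t$. The continued presence of $t$ has no effect, because $e_t$ is never drawn. So the new test reads the same draws and also fails. This contradicts minimality and proves the claim.

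At most $(R\sigma)^m\le n^m$ teams have exactly $m$ shifted members. For failure by (F1), apply \eqref{eq:hits} to their $m$ houses together with $e_i$. For the other failures, apply \eqref{eq:hits} to their $m$ houses if $m>\ell$, and apply \eqref{eq:rare} if $m\le\ell$. The required probability is at most
\[
\sum_{m\ge0}\frac{(R\sigma)^m}{(3R\sigma)^{m+1}}+\sum_{m>\ell}3^{-m}+(\ell+1)\,n^{\ell}\exp(-\Omega(\ell^{2.1}))
\le\frac1{2R\sigma}+O(1/n)\le n^{-0.1}.\qedhere
\]
\end{proof}

On $\Ev$, for $i\notin V$, call a window \emph{$p$-bad for $i$} if some team for one of its plans fails against $i$ within the first $p$ stages. Let $\tau_i$ be the largest $p\in\{0,\dots,R\}$ such that the $p$-bad windows cover at most $\Delta/2$ agents. For $i\in V$, let $\tau_i=0$.

\begin{lemma}
\label{lem:safe}
The numbers $\tau_i$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item On $\Ev$, the first $\tau_i+1$ draws of agent $i$ are safe for her.
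\item On $\Ev$, whether $\tau_i\ge p$ is determined by the first $K$ draws of all agents and the first $p$ draws of $i$.
\item W.h.p., at most $n^{0.95}$ agents outside $V$ have $\tau_i<R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a first choice is always safe, so assume $p=\tau_i\ge1$. Take any group $g$ with $i\in g$ and $|g|\le k$. Let $U$ consist of the outsiders who lie in a window but in no $p$-bad window. By \eqref{eq:sizes},
\[
|U|\ge\Delta-n^{0.6}-n^{0.95}-\Delta/2\ge\Delta/4.
\]
By Lemma~\ref{lem:plans}, $U$ contains a team. Its window meets $U$ and so is not $p$-bad. Hence its test against $i$ completes $p$ stages.

Let each team member removed in these stages report the house she received as her first choice, and leave all other reports unchanged. The cycles removed before $C$, followed by those removed in these stages, are the first cycles of an execution of TTC at the new profile. They remove the first $p$ draws of $i$ without removing $i$. Only outsiders changed their reports, so $O^T_i(\succ_g)$ contains a house that is not among these draws. Each of the first $p+1$ draws is at least as good as that house, and hence as $w^T_i(\succ_i;\succ_g)$. Since $g$ was arbitrary, (a) follows.

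Part (b) holds because (F3) stops a test before another agent reads beyond her $K$th draw, and $i$ reads one draw per stage.

For (c), fix $i$ and sum the bound of Lemma~\ref{lem:test} over cycles, windows, and plans. The windows have total length at most $Jn$. So the total length of the $R$-bad windows, counted only when $\Ev$ holds and $i\notin V$, has expectation at most $n^{0.9+o(1)}$. Markov's inequality gives $\Pr(\Ev,\ i\notin V,\ \tau_i<R)\le n^{-0.09}$. Applying it again to the number of such agents proves (c).
\end{proof}

\subsection{The Main Result}

We now turn a target allocation into a safe one. The proof uses short augmenting paths in an expanding graph, as in \citet{motwani1994}. It also uses the fact that an efficient allocation serves almost everyone well, in the spirit of \citet{che2018}.

\begin{lemma}
\label{lem:repair}
W.h.p., for every allocation $y$ that agrees with $T$ on $D_k$, there is a safe and PE allocation $z$ such that
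\begin{equation}
\label{eq:close}
\sum_{i:\ y_i\succ_i z_i}\rk_i(z_i)\le\frac{n}{(\ln n)^{1/4}}
\qquad\text{and}\qquad
\max_{i\in N}\rk_i(z_i)\le(\ln n)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We work on $\Ev$ and the event of Lemma~\ref{lem:safe}(c). Then at most $2n^{0.95}$ agents outside $D$ have $\tau_i<R$. Let
\[
B=\{i\notin D\mid\tau_i<r\},\qquad
F=D\cup\{i\in B\mid T_i\text{ is among the first $r$ draws of }i\}.
\]
By \eqref{eq:sizes}, $|F\setminus D_k|\le2\Delta$. We give the agents in $F$ their TTC houses, which are safe and among their first $r$ draws. It remains to match $W=N\setminus F$ to $X=\{T_i\mid i\in W\}$.

The first $r$ draws of each $i\in W$ are safe. Indeed, either $\tau_i\ge r$, or all these draws are better than $T_i$. Let $\Gamma$ be the bipartite multigraph between $W$ and $X$ that has one edge for each of an agent's first $2r$ draws that is safe and lies in $X$. Steps 1 and 2 establish properties that hold w.h.p.\ and do not involve $y$. Steps 3 and 4 are deterministic.

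\medskip
\noindent\emph{Step 1: every vertex of $\Gamma$ has degree at least $2\theta r$.}
Fix an agent $a$. Let $Y$ consist of $e(D)$ and the first $r$ draws of the agents in $B\setminus\{a\}$. If $a\in W$, then $H\setminus Y\subseteq X$. By Lemma~\ref{lem:safe}(b), $Y$ is determined by the first $K$ draws of $a$ and the draws of the other agents. Condition on these. We need only consider the case
\[
|Y|\le(1-2\beta)n+2rn^{0.95}\le(1-\beta)n.
\]
Each of the draws $K+1,\dots,r$ of $a$ then avoids $Y$ independently with probability at least $4\theta$. Fewer than $2\theta r$ do so with probability $e^{-\Omega(r)}$.

Next fix a house $h$. Reveal the draws in rounds, with round $p$ revealing everyone's $p$th draw. For $r<p\le2r$, the set $\{i\mid\tau_i\ge p-1\}$ is known before round $p$, by Lemma~\ref{lem:safe}(b). Its members belong to $W$, and their $p$th draws are safe by Lemma~\ref{lem:safe}(a). On our event, each of these $r$ sets has at least $\beta n$ members. The probability that the sets are this large but their members draw $h$ fewer than $2\theta r$ times in the corresponding rounds is at most
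\[
\Pr\bigl(\mathrm{Bin}(r\lceil\beta n\rceil,1/(\lambda n))<2\theta r\bigr)=e^{-\Omega(r)}.
\]
A union bound over agents and houses completes this step.

\medskip
\noindent\emph{Step 2: expansion.}
Choose a constant $\delta\in(0,1/2)$ such that $2\mathrm{e}\lambda s/(\theta n)\le(s/(\mathrm{e}n))^{1/2}$ for all $s\le2\delta n$. For such $s$, the probability that some $s$ agents have at least $\theta rs$ of their first $2r$ draws in some set of $s$ houses is at most
\[
\Bigl(\frac{\mathrm{e}n}{s}\Bigr)^{2s}\Bigl(\frac{2\mathrm{e}\lambda s}{\theta n}\Bigr)^{\theta rs}
\le\Bigl(\frac{s}{\mathrm{e}n}\Bigr)^{s(\theta r/2-2)}.
\]
The sum over $1\le s\le2\delta n$ is $e^{-\Omega(r)}$. Together with Step 1, this gives the following property.
\begin{enumerate}[label=(E\arabic*)]
\item Every set of $u\le\delta n$ vertices on one side of $\Gamma$ has at least $2u$ neighbors.
\end{enumerate}
Otherwise, the set and its neighbors would lie among $s=2u$ agents and $s$ houses joined by at least $2\theta ru=\theta rs$ draws.

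For $p\in\{r,R\}$, let $s_p=\lceil3\lambda n(\ln p)/p\rceil$. W.h.p.\ we also have the following.
\begin{enumerate}[label=(E\arabic*),start=2]
\item For any $s_p$ agents and any $s_p$ houses, one of the agents has one of the houses among her first $p$ draws.
\end{enumerate}
Indeed, with $s=s_p$, this fails with probability at most $(\mathrm{e}n/s)^{2s}\exp(-ps^2/(\lambda n))\le p^{-s}$.

\medskip
\noindent\emph{Step 3: most of the target can be kept.}
We may replace $y$ by a PE allocation that every agent weakly prefers. This only strengthens \eqref{eq:close}, and by (T2) the new allocation still agrees with $T$ on $D_k$.

Since $y$ is PE, the agents can be ordered so that nobody prefers the house of a later agent to her own assignment. Suppose that $2s_R$ agents receive houses outside their first $R$ draws. Apply (E2) to the earlier $s_R$ of them and the houses assigned to the later $s_R$. Some earlier agent then prefers a later agent's house, a contradiction.

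Match each $i\in W$ to $y_i$ provided that $\tau_i=R$, $y_i\in X$, and $y_i$ is among her first $R$ draws. These assignments are safe. If $i\in W$ and $y_i\notin X$, then $y_i$ is the TTC house of an agent in $F\setminus D_k$. So at most $2n^{0.95}+2\Delta+2s_R\le3s_R$ agents of $W$ are unmatched.

\medskip
\noindent\emph{Step 4: completing the matching.}
Suppose that $j\ge1$ agents of $W$, and hence $j$ houses of $X$, are unmatched. Direct the edges of $\Gamma$ from agents to houses, and add an edge from each matched house to its agent. Let $d^*=\lceil\log_2(n/j)\rceil$. We claim that there is a path of length at most $4d^*+1$ from an unmatched agent to an unmatched house.

Suppose not. Let $A_d$ be the set of agents reachable from an unmatched agent in at most $2d$ steps. For $d<d^*$, all neighbors of $A_d$ in $\Gamma$ are matched, so (E1) gives
\[
|A_{d+1}|\ge2\min\{|A_d|,\lfloor\delta n\rfloor\}.
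\]
Thus $|A_{d^*}|\ge\lfloor\delta n\rfloor\ge s_r$. By the same argument in reverse, at least $s_r$ houses can reach an unmatched house in at most $2d^*$ steps. The first $r$ draws of agents in $W$ are safe, so (E2) gives an edge of $\Gamma$ from $A_{d^*}$ to one of these houses. This contradiction proves the claim.

Give each agent on a shortest such path the house that follows her. This matches one more agent and assigns new houses to at most $2d^*+1$ agents, all along edges of $\Gamma$. Repeat until everyone is matched. The number of agents affected is at most
\[
\sum_{j=1}^{3s_R}\bigl(2\log_2(n/j)+3\bigr)=O\bigl(n(\ln R)^2/R\bigr).
\]

We now have a safe allocation in which every rank is at most $R\le\ell^2$. It differs from $y$ for $O(n(\ln R)^2/R)$ agents, including those in $F\setminus D_k$, and each of them has rank at most $2r$. Their ranks sum to $O(n\ell^{-0.3}(\ln\ell)^2)$, which is at most $n\ell^{-1/4}$ for large $n$. Any PE allocation $z$ that every agent weakly prefers to this one is safe and satisfies \eqref{eq:close}.
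\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Fix $\alpha<1$ and $\lambda\ge1$. Consider $\lambda$-random markets with $n\to\infty$ and $1\le k\le\alpha n$.
\begin{enumerate}[label=(\roman*)]
\item Every IR, PE, and $k$-NOM mechanism agrees with TTC on $D_k$, and w.h.p.\ $k-n^{0.6}\le|D_k|\le k$.
\item Let $\varphi$ be any mechanism that agrees with TTC on $D_k$ at every profile. There is an IR, PE, and $k$-NOM mechanism $f$, not depending on the distributions $\pi_i$, such that w.h.p.
\[
\sum_{i:\ \varphi_i(\succ)\,\succ_i\,f_i(\succ)}\rk_i(f_i(\succ))\le\frac{n}{(\ln n)^{1/4}}
\qquad\text{and}\qquad
\max_{i\in N}\rk_i(f_i(\succ))\le(\ln n)^2.
\]
In particular, w.h.p.\ all but $o(n)$ agents weakly prefer $f$ to $\varphi$, and the average rank under $f$ is at most that under $\varphi$ plus $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:forced} and \eqref{eq:sizes}.

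For (ii), define $f$ as follows. If $\succ$ is not reserved and some safe and PE allocation $z$ satisfies \eqref{eq:close} with $y=\varphi(\succ)$, select the first such allocation in a fixed order. Otherwise, select $T(\succ)$. This mechanism is PE, and by Lemma~\ref{lem:construct} it is IR and $k$-NOM.

The expected number of agents who rank their own houses first or second is $O(1)$. Since $n-k\ge(1-\alpha)n$, the profile is reserved with probability $O(1/n)$. By Lemma~\ref{lem:repair}, the first case of the definition therefore applies w.h.p.
\end{proof}

\begin{remark}
The mechanism $f$ is deterministic and satisfies the three axioms exactly on the full domain. Randomness is used only to evaluate its outcomes. The comparison with $\varphi$ concerns welfare: $f$ may give many agents better houses than $\varphi$ does.
\end{remark}

\subsection{The Cost of Knowledge}

Theorem~\ref{thm:main} reduces the design problem to an assignment problem for the agents outside $D_k$. We apply it to two standard objectives. We use the following result of \citet[Theorem~2.1]{parviainen2004}: if $m$ agents rank $m$ houses independently and uniformly, the expected minimum over allocations of the sum of ranks is at most $(2+o(1))m$.

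\begin{theorem}
\label{thm:rank}
Suppose that preferences are independent and uniform and that $k/n\to\alpha\in[0,1)$. Among IR, PE, and $k$-NOM mechanisms, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The least expected average rank lies between
\[
\ln\frac1{1-\alpha}+1-o(1)\qquad\text{and}\qquad\ln\frac1{1-\alpha}+2+o(1).
\]
\item The largest expected share of agents who receive their first choices converges to
\[
\alpha-\frac{\alpha^2}{2}+(1-\alpha)\bigl(1-\exp(\alpha-1)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The preceding results apply with any constant in $(\alpha,1)$ in place of $\alpha$. Stop the path run just before it consults a $(k+1)$st agent, and let $m=n-k$. Given the run so far, the $m$ unconsulted agents have independent uniform preferences. W.h.p., at most $n^{0.6}$ consulted agents are outside $D_k$.

We first compute $S=\sum_{i\in D_k}\rk_i(T_i)$. Each term is the number of distinct houses that the agent has read. While exactly $j$ agents have been consulted, each draw names the house of an unconsulted agent with probability $1-j/n$. We can therefore bound the numbers of draws in these periods by independent geometric variables $G_j$ with means $n/(n-j)$, with equality unless the path empties during the period. Hence $S\le\sum_{j=1}^kG_j$. This sum has mean $(\ln\frac1{1-\alpha}+o(1))n$ and variance $O(n)$.

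The difference between the two sides is $o(n)$ w.h.p. Indeed, w.h.p.\ every $G_j$ is at most $K$, the path empties at most $n^{0.65}$ times, and the agents still on the path have read at most $Kn^{0.6}$ draws. Also, the expected number of repetitions within an agent's first $K$ draws, summed over all agents, is at most $K^2$. It follows that
\[
\mathbb E[S]=\Bigl(\ln\frac1{1-\alpha}+o(1)\Bigr)n.
\]

For the lower bound in (i), Theorem~\ref{thm:forced} shows that the agents in $D_k$ contribute $S$ and that the others receive houses outside $e(D_k)$. W.h.p.\ there are at most $m+n^{0.6}$ such houses. Given such a run, an unconsulted agent's favorite among them has expected rank at least $(n+1)/(m+n^{0.6}+1)$. The unconsulted agents thus contribute at least $(1-o(1))n$ in expectation.

For the upper bound, let $\varphi$ agree with $T$ on $D_k$ and let the agents still on the path keep their houses. Reallocate the houses of the unconsulted agents among them so as to minimize the sum of ranks relative to these $m$ houses. Given the relative rankings, a house of relative rank $j$ has expected rank $j(n+1)/(m+1)$. By Parviainen's bound, these agents contribute at most $(2+o(1))n$ in expectation under $\varphi$.

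Let $f$ be the mechanism constructed in Theorem~\ref{thm:main}. W.h.p., its total rank is at most $S$, plus the contribution of the unconsulted agents under $\varphi$, plus $n^{0.6}\ell^2+n\ell^{-1/4}$. On the exceptional event, either all ranks under $f$ are at most $\ell^2$ or $f$ selects the TTC allocation. The total rank under TTC is at most the number of draws in the complete path run. That run ends by the time every house has been drawn, because the house of the first agent on the current path has not yet been drawn. Its length is thus bounded by a coupon collector's time, which has second moment $O(n^2\ell^2)$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(n)$ to the expected total rank. This proves (i).

For (ii), the first draw of the $j$th consulted agent names the house of an unconsulted agent with probability $1-j/n$. She belongs to $D_k$ and receives her first choice exactly when this happens, unless she closes a cycle, reads again after a cycle is removed, or is still on the path. On $\Ev$, there are $O(n^{0.65})$ such exceptions. So the expected number of first choices in $D_k$ is $(\alpha-\alpha^2/2+o(1))n$.

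Among the unconsulted agents, the number of first choices is at most the number of houses outside $e(D_k)$ that at least one of them ranks first. Its expectation is
\[
m\bigl(1-(1-1/n)^m\bigr)+o(n)=(1-\alpha)\bigl(1-\exp(\alpha-1)\bigr)n+o(n).
\]
This gives the upper bound. A target $\varphi$ attains it by assigning each such house to an unconsulted agent who ranks it first. By Theorem~\ref{thm:main}, some IR, PE, and $k$-NOM mechanism loses only $o(n)$ of these first choices in expectation.
\end{proof}

\begin{remark}
Since $k$-NOM becomes stronger as $k$ grows, Theorem~\ref{thm:rank} gives a dichotomy for uniform preferences. Bounded expected average rank is compatible with IR, PE, and $k$-NOM if and only if $\limsup k/n<1$. The share in (ii) falls from $1-1/\mathrm{e}$ at $\alpha=0$, which is optimal even without any axioms, to the TTC value $1/2$ as $\alpha\to1$.
\end{remark}

\section{Conclusions}
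\label{sec:conclusions}

We asked what an IR and PE mechanism can achieve when no agent may find an obvious manipulation after learning up to $k-1$ other reports. It must carry out the trades that TTC finds by consulting $k$ agents, and for $n\ge3$ it must be TTC itself exactly when $k\ge n-1$. In large $\lambda$-random markets with $k/n$ bounded away from one, those trades are asymptotically the only restriction on welfare. With uniform preferences, the best expected average rank is then $\ln(n/(n-k))+O(1)$.

The large-market results are existence results. Our mechanisms revert to TTC on reserved profiles, we make no claim about their running time, and our estimates require very large $n$. One direction for future work is to find a simple mechanism with similar performance at moderate sizes. Another is to decide whether the formula $\ln(n/(n-k))+O(1)$ remains valid when $1\le n-k=o(n)$. Finally, our argument relies on long TTC cycles, so markets with strongly correlated preferences or limits on cycle length may behave differently.

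\end{document}
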